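# A direct proof of Malisoff's uniqueness theorem for the exit time Bellman equation with non-Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malisoff characterized the value functions of a class of undiscounted exit time problems with non-Lipschitz dynamics as the only continuous viscosity solutions of their Bellman equations that are bounded below, vanish on the target, and blow up at the boundary of the controllable set. We give a short proof of the full theorem, working from the definition of a viscosity solution. It uses no approximating control problems, no relaxed controls, and no comparison, stability or invariance theorem. We assume continuous data, a compact control set, a closed target, a Lagrangian with a positive lower bound, convex velocity-cost sets, linear growth, small-time controllability to each point of the controllable set, and a transience condition. These assumptions follow from Malisoff's. His sequence of Lipschitz approximations is needed only to supply the growth bound.

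## 1. Introduction

This note concerns the main theorem of Malisoff's paper [8] on Hamilton–Jacobi–Bellman equations (HJBE's) for exit time problems. The dynamics $f$ is only continuous, so one control may generate many trajectories from the same point. Theorem 2.1 of [8] nevertheless identifies the value function $v$ as the only solution of the HJBE satisfying certain side conditions. Besides positivity, convexity and controllability, it has two structural hypotheses. The dynamics must be an *upper envelope* of Lipschitz dynamics $f_n$. The problem must also be *transient*: an initial piece of any trajectory to the target can be rerouted, at no extra cost, through the region where $f$ is Lipschitz.

The proof in [8] passes through the value functions $v_n$ of the $f_n$. These are shown to be equicontinuous, and their limit is identified with $v$ by means of relaxed controls. Three results of viscosity theory (cf. [1]) then finish the argument: stability, the comparison theorem for Lipschitz exit time problems, and the suboptimality principle.

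We work with $f$ itself and need none of these steps. Each half of uniqueness comes from one computation with a quadratic penalty.

- For a supersolution $w$, we decrease $w(y)+|z-y|^2/2\varepsilon$ alternately in $y$ and in $z$. The point $z$ moves with a velocity that is admissible *at $y$*. Values of $f$ at different points are never compared in this construction, so no Lipschitz constant appears. After finitely many steps $y$ is in the target.
- For a subsolution, we differentiate a penalized maximum along a trajectory. Taking the positive part first makes the subsolution inequality valid on the target too, so the target needs no separate treatment.

Apart from calculus, we use only Gronwall's inequality, Peano's existence theorem, the Ascoli–Arzelà theorem, and Filippov's selection lemma.

The devices have a history. Choosing controls at the minimizers of a quadratic penalty is a form of the extremal aiming of Krasovskii and Subbotin [7, 12], used for stabilization by Clarke, Ledyaev, Sontag and Subbotin [3]. Exponentially weighted penalties are also standard (cf. [12]). Our compactness lemma follows Filippov [5], and the continuation argument by which we exploit transience is Malisoff's. The contribution here is to arrange these ideas into an elementary proof which shows that the approximating problems are unnecessary.

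We know of no other proof of the whole theorem, but there are close relatives of its parts. The exit time uniqueness results of [9, 11] assume at least locally Lipschitz dynamics. For continuous dynamics, Motta and Rampazzo [10] bound the value function by proper, positive definite, locally semiconcave strict supersolutions. Barles and Chasseigne [2] obtain a finite horizon superoptimality principle for discontinuous data by regularizing the Hamiltonian. For the approach through invariance theorems for epigraphs, see [4, 6, 14]. None of these results is used below.

Section 2 states our theorem and deduces Malisoff's from it. Section 3 proves three lemmas, and Section 4 completes the proof. The last two sections are applications of the method: Section 5 treats the Reflected Brachystochrone Problem without cycloids, and Section 6 recovers two variants of the theorem from [8].

## 2. Notation, definitions, and statement of main result

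Let $A$ be a nonempty compact metric space, let $\mathcal T\subseteq\mathbb R^N$ be closed, and let $f:\mathbb R^N\times A\to\mathbb R^N$ and $\ell:\mathbb R^N\times A\to[0,\infty)$ be continuous. We call $f$ *Lipschitz on* $U$ if there is an $L\ge0$ with $|f(x,a)-f(y,a)|\le L|x-y|$ for all $x,y\in U$ and $a\in A$.

An *arc* of duration $\tau\in[0,\infty)$ consists of an absolutely continuous $\phi:[0,\tau]\to\mathbb R^N$ and a measurable $\alpha:[0,\tau]\to A$ with $\dot\phi=f(\phi,\alpha)$ a.e. Its *cost* is $\int_0^\tau\ell(\phi,\alpha)\,ds$. With $\inf\emptyset=+\infty$, let $v(x)$ be the infimum of the costs of arcs from $x$ to $\mathcal T$, and let $\theta(y,x)$ be the infimum of the durations of arcs from $y$ to $x$. The *controllable set* is $\mathcal R=\{v<\infty\}$. By concatenation, every arc satisfies

$$v(\phi(0))\le\int_0^t\ell(\phi,\alpha)\,ds+v(\phi(t)),\qquad 0\le t\le\tau,\tag{2.1}$$

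and an arc that ends in $\mathcal R$ lies entirely in $\mathcal R$.

Put $H(x,p)=\max_{a\in A}\{-f(x,a)\cdot p-\ell(x,a)\}$, a continuous function. The HJBE is

$$H(x,Dw(x))=0\quad\text{on }\mathcal R\setminus\mathcal T,\tag{2.2}$$

and the side conditions are

**(SC)** $w$ is bounded below, $w=0$ on $\mathcal T$, and $w(x)\to+\infty$ as $\mathcal R\ni x\to x_0$, for each $x_0\in\partial\mathcal R$.

**Definition 2.1.** A continuous function $w$ is a (viscosity) *subsolution* on an open set $U$ if $H(x,D\gamma(x))\le0$ whenever $x\in U$, $\gamma$ is $C^1$ near $x$, and $w-\gamma$ has a local maximum at $x$. It is a *supersolution* if $H(x,D\gamma(x))\ge0$ at the corresponding local minima. It is a *solution* if it is both.

Our hypotheses are the following.

**(H1)** There is an $m>0$ with $\ell\ge m$, and $G(x):=\{(f(x,a),\ell(x,a)):a\in A\}$ is convex for each $x$.

**(H2)** There is a $C\ge0$ with $|f(x,a)|\le C(1+|x|)$ on $\mathcal R\times A$.

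**(H3)** $\mathcal R$ is open, and $\theta(y,x)\to0$ as $y\to x$, for each $x\in\mathcal R$.

**(H4)** (Transience.) Let $(\phi,\alpha)$ be an arc that first meets $\mathcal T$ at its final time $\tau>0$. Then there are $t\in(0,\tau]$ and an arc $(\psi,\beta)$ of duration $\sigma>0$ from $\phi(0)$ to $\phi(t)$ such that
$$\int_0^\sigma\ell(\psi,\beta)\,ds\le\int_0^t\ell(\phi,\alpha)\,ds$$
and, for each $r\in(0,\sigma)$, $f$ is Lipschitz on an open set containing $\psi([r,\sigma])$.

**Theorem 2.2.** *Assume* (H1)–(H3).

(a) *The function $v$ belongs to $C(\mathcal R)$, solves* (2.2), *and satisfies* (SC).

(b) *If $w\in C(\mathcal R)$ is a supersolution of* (2.2) *satisfying* (SC), *then $w\ge v$.*

(c) *If* (H4) *also holds and $w\in C(\mathcal R)$ is a subsolution of* (2.2) *vanishing on $\mathcal T$, then $w\le v$.*

We now recall the setting of [8]. There $A$ is a compact set in a normed space, $\ell(x,a)$ is nondecreasing in $\|a\|$, and every initial point and control admit a trajectory on $[0,\infty)$. Every arc therefore extends to $[0,\infty)$, and our $v,\mathcal R,\theta$ are the $v_{f,\ell,A},\mathcal R_f,T_{A,f}$ of [8]. The dynamics is a *Lipschitz upper envelope* if there are continuous dynamics $f_n$, each Lipschitz on $\mathbb R^N$, with these properties:

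1. $\mathcal R$ is open and is the controllable set of every $f_n$, and $f_n\to f$ locally uniformly.
2. Trajectories of $f_n$ from $\mathcal R$ that reach $\mathcal T$ are trajectories of $f_1$.
3. Trajectories of $f$ from $\mathcal R$ are trajectories of every $f_n$, for controls whose norms are a.e. no larger.
4. For $x\in\mathcal R$ and $p\in\mathbb R^N$, some maximizer $a$ in $H(x,p)$ satisfies $f_n(x,a)\cdot p\le f(x,a)\cdot p$ for all $n$.

*Coercive transience* [8, Def. 2.3] is (H4) with the added demands that $t,\sigma<\tau$ and that $\psi$ continue to the target. It is phrased with $r=1/n$ for all large $n$, which makes no difference.

**Corollary 2.3** (Malisoff [8, Th. 2.1]). *In this setting, assume that* (H1) *holds, $f$ is a Lipschitz upper envelope, $(f,\ell)$ is coercively transient, and $\theta$ is finite and continuous on $\mathcal R\times\mathcal R$. Then* (2.2) *has exactly one solution in $C(\mathcal R)$ satisfying* (SC), *namely $v$.*

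*Proof.* Conditions (H1) and (H4) are given, and (H3) holds because $\mathcal R$ is open, $\theta$ is continuous and $\theta(x,x)=0$. To check (H2), choose $C$ with $|f_1(x,a)|\le C(1+|x|)$ everywhere. Let $\phi$ be a trajectory of $f$ from $x\in\mathcal R$ with constant control $a$. By Property 3 it is a trajectory of $f_1$, so
$$|f(\phi(t),a)|=|\dot\phi(t)|\le C(1+|\phi(t)|)\quad\text{for a.e. }t.$$
Letting $t\downarrow0$ gives (H2). Now apply Theorem 2.2. ∎

## 3. Main lemmas

We use Filippov's selection lemma in the following form (cf. [5] and [13, Th. I.7.10]). *If $g:[0,\tau]\times A\to\mathbb R^d$ is continuous, $\xi$ is measurable, and $\xi(t)\in g(t,A)$ a.e., then $\xi(t)=g(t,\alpha(t))$ a.e. for some measurable $\alpha:[0,\tau]\to A$.*

For $0\le\delta\le1$, a *$\delta$-arc* consists of an absolutely continuous $\phi:[0,\tau]\to\mathbb R^N$ and measurable maps $\eta:[0,\tau]\to\mathcal R$ and $\alpha:[0,\tau]\to A$ such that
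$$|\eta-\phi|\le\delta,\qquad \dot\phi=f(\eta,\alpha)\ \text{ a.e.}$$
Its cost is $J=\int_0^\tau\ell(\eta,\alpha)\,ds$. An arc lying in $\mathcal R$ is a $0$-arc. Under (H1) and (H2) we have $|\dot\phi|\le C(2+|\phi|)$ and $\ell\ge m$, so Gronwall's inequality gives

$$\tau\le J/m,\qquad |\phi|,\,|\eta|\le(2+|\phi(0)|)\,e^{C\tau}.\tag{3.1}$$

**Lemma 3.1.** *Assume* (H1) *and* (H2). *Let $(\phi_k,\eta_k,\alpha_k)$ be $\delta_k$-arcs with durations $\tau_k$ and costs $J_k$. Suppose that*
$$\delta_k\to0,\qquad\phi_k(0)\to x,\qquad\operatorname{dist}(\phi_k(\tau_k),\mathcal T)\to0,\qquad c:=\liminf_k J_k<\infty.$$
*Then there is an arc from $x$ to $\mathcal T$ of cost $c$.*

*Proof.* Pass to a subsequence with $J_k\to c$. By (3.1), the $\tau_k$ are bounded, and the maps
$$z_k(t)=\Big(\phi_k(t),\int_0^t\ell(\eta_k,\alpha_k)\,ds\Big),$$
held constant after time $\tau_k$, are uniformly bounded and uniformly Lipschitz. Along a further subsequence, $\tau_k\to\tau$ and $z_k$ converges uniformly to a Lipschitz map $z=(\phi,q)$. We have $z(0)=(x,0)$, $\phi(\tau)\in\mathcal T$ and $q(\tau)=c$.

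Let $z$ be differentiable at $t\in(0,\tau)$, and let $G_\rho$ be the closed $\rho$-neighborhood of $G(\phi(t))$, where $\rho>0$. The maps $f$ and $\ell$ are uniformly continuous on compact sets. Hence, for all small $h>0$ and large $k$, we have $\dot z_k\in G_\rho$ a.e. on $[t,t+h]$. Since $G_\rho$ is closed and convex, it contains the average $(z_k(t+h)-z_k(t))/h$. Letting $k\to\infty$, then $h\to0$, then $\rho\to0$ gives $\dot z(t)\in G(\phi(t))$.

The selection lemma now provides a measurable $\alpha$ with $\dot\phi=f(\phi,\alpha)$ and $\dot q=\ell(\phi,\alpha)$ a.e. ∎

The next lemma takes the place of the approximating problems and the comparison theorem.

**Lemma 3.2.** *Assume* (H1) *and* (H2), *and let $\mathcal R$ be open. If $w\in C(\mathcal R)$ is a supersolution of* (2.2) *satisfying* (SC), *then $w\ge v$.*

*Proof.* Extend $w$ by $+\infty$ outside $\mathcal R$. By (SC), the extension is lower semicontinuous and has a lower bound $b\in\mathbb R$. Fix $x\in\mathcal R$, take $\varepsilon\in(0,1)$ so small that $\delta:=\sqrt{2\varepsilon(w(x)-b)}\le1$, and set
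$$Q(z,y)=w(y)+\frac{|z-y|^2}{2\varepsilon}.$$
Each function $Q(z,\cdot)$ attains its minimum on $\mathbb R^N$, and

$$Q(z,y)\le w(x)\quad\Longrightarrow\quad y\in\mathcal R\ \text{ and }\ |z-y|\le\delta.\tag{3.2}$$

Start from the pair $(z_0,x)$ with $z_0=x$, where $Q=w(x)$. We move the two arguments in turn. No move will increase $Q$, so (3.2) applies throughout.

Given $z_j$, let $y_j$ minimize $Q(z_j,\cdot)$. If $y_j\in\mathcal T$, stop. Otherwise $y_j\in\mathcal R\setminus\mathcal T$, and we apply Definition 2.1 with $\gamma(y)=-|z_j-y|^2/2\varepsilon$. This gives an $a_j\in A$ for which $\xi_j:=f(y_j,a_j)$ and $\ell_j:=\ell(y_j,a_j)$ satisfy
$$\xi_j\cdot(z_j-y_j)/\varepsilon\le-\ell_j.$$
In particular $\xi_j\ne0$. Put
$$h_j=2m\varepsilon^2/|\xi_j|^2,\qquad z_{j+1}=z_j+h_j\xi_j.$$
Expanding the square, we find for $0\le s\le h_j$ that

$$Q(z_j+s\xi_j,y_j)-Q(z_j,y_j)\le-s\ell_j+\frac{s^2|\xi_j|^2}{2\varepsilon}\le-(1-\varepsilon)s\ell_j.\tag{3.3}$$

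Traverse the polygon $z_0z_1\cdots z_n$ with velocity $\xi_j$ on its $j$th edge, and take $\eta=y_j$ and $\alpha=a_j$ there. By (3.2) and (3.3), this is a $\delta$-arc, and its cost $J_n=\sum_{j<n}h_j\ell_j$ satisfies

$$(1-\varepsilon)J_n\le w(x)-Q(z_n,y_n)\le w(x)-w(y_n).\tag{3.4}$$

Since $w\ge b$, the costs $J_n$ are bounded. By (3.1), the points $y_j$ are then bounded, and hence so are the $\xi_j$. Thus the $h_j$ have a positive lower bound. As $J_n\ge m\sum_{j<n}h_j$, the process must stop.

At the final step $y_n\in\mathcal T$, so $w(y_n)=0$. We have obtained a $\delta$-arc that starts at $x$, ends within $\delta$ of $\mathcal T$, and by (3.4) costs at most $w(x)/(1-\varepsilon)$. Let $\varepsilon\to0$. Then $\delta\to0$, and Lemma 3.1 gives $v(x)\le w(x)$. ∎

The last lemma is the only one that involves a Lipschitz constant for $f$.

**Lemma 3.3.** *Let $u$ be a subsolution on an open set $U$ on which $f$ is Lipschitz. Then every arc $(\psi,\beta)$ of duration $\sigma$ lying in $U$ satisfies*

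$$u(\psi(0))\le\int_0^\sigma\ell(\psi,\beta)\,ds+u(\psi(\sigma)).\tag{3.5}$$

*Proof.* Let $L$ be the Lipschitz constant, and let $K\subset U$ be a compact neighborhood of $\psi([0,\sigma])$. For $k>0$ set
$$\Phi(t,y)=u(y)-\tfrac k2e^{-2Lt}|y-\psi(t)|^2,\qquad g(t)=\max_{y\in K}\Phi(t,y).$$
The function $g$ is Lipschitz because $\psi$ is. Since $g(t)\ge u(\psi(t))$ and $u$ is bounded on $K$, every maximizer $y$ satisfies $|y-\psi(t)|=O(k^{-1/2})$, uniformly in $t$. For large $k$ it is therefore interior to $K$, and Definition 2.1 gives
$$H(y,p)\le0,\qquad\text{where }p=ke^{-2Lt}(y-\psi(t)).$$

For a.e. $t\in(0,\sigma)$, the derivative $\dot g(t)$ exists and $\dot\psi(t)=f(\psi(t),\beta(t))$. Fix such a $t$ and a corresponding maximizer $y$. The function $g-\Phi(\cdot,y)$ has a minimum at $t$, so

$$\begin{aligned}\dot g(t)=\partial_t\Phi(t,y)&=L|p|\,|y-\psi(t)|+p\cdot f(\psi(t),\beta(t))\\&\ge p\cdot f(y,\beta(t))\ \ge\ -\ell(y,\beta(t)).\end{aligned}\tag{3.6}$$

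The last expression is $-\ell(\psi(t),\beta(t))+o(1)$ as $k\to\infty$, uniformly in $t$. Also $g(0)\ge u(\psi(0))$ and $g(\sigma)\le u(\psi(\sigma))+o(1)$. Integrating and letting $k\to\infty$ gives (3.5). ∎

## 4. Proof of Theorem 2.2

Part (b) is Lemma 3.2. Steps 1 and 2 prove (a), and Steps 3 and 4 prove (c).

*Step 1: continuity and side conditions.* Suppose that $x_k\to x$ in $\mathbb R^N$ and $v(x_k)\to c<\infty$. Lemma 3.1, applied to arcs from $x_k$ to $\mathcal T$ of cost at most $v(x_k)+1/k$, gives $v(x)\le c$. So $v$ is lower semicontinuous on $\mathbb R^N$. Taking $x_k=x$ shows that each $x\in\mathcal R$ has an optimal arc. Since $\mathcal R$ is open, $v=+\infty$ on $\partial\mathcal R$, and lower semicontinuity gives the limit condition in (SC). The other two conditions are clear.

Let $x_k\to x\in\mathcal R$. By (H3), for large $k$ there are arcs from $x_k$ to $x$ whose durations tend to $0$. They lie in $\mathcal R$ and are uniformly bounded by (3.1), so their costs tend to $0$. By (2.1), $\limsup v(x_k)\le v(x)$. Hence $v\in C(\mathcal R)$.

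*Step 2: the equation.* This is the usual dynamic programming argument. Let $\gamma$ be $C^1$ near $x\in\mathcal R\setminus\mathcal T$. For an arc from $x$ and small $t>0$,

$$\begin{aligned}(v-\gamma)(\phi(t))-(v-\gamma)(x)={}&\Big[v(\phi(t))+\int_0^t\ell(\phi,\alpha)\,ds-v(x)\Big]\\&+\int_0^t\big\{-f(\phi,\alpha)\cdot D\gamma(\phi)-\ell(\phi,\alpha)\big\}\,ds.\end{aligned}$$

The bracket is nonnegative by (2.1). It is zero for an optimal arc, because the rest of that arc joins $\phi(t)$ to $\mathcal T$.

Suppose that $v-\gamma$ has a local maximum at $x$. For any $a\in A$, Peano's theorem gives an arc of positive duration from $x$ with constant control $a$. The last integral is then nonpositive. Dividing by $t$, letting $t\downarrow0$ and maximizing over $a$ gives $H(x,D\gamma(x))\le0$.

Suppose that $v-\gamma$ has a local minimum at $x$. Use an optimal arc, which has positive duration as $x\notin\mathcal T$. The last integral is now nonnegative, so $\int_0^tH(\phi,D\gamma(\phi))\,ds\ge0$. Dividing by $t$ and letting $t\downarrow0$ gives $H(x,D\gamma(x))\ge0$.

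*Step 3: removing the target.* Let $w\in C(\mathcal R)$ be a subsolution of (2.2) vanishing on $\mathcal T$. Then $u=\max\{w,0\}$ is a subsolution on all of $\mathcal R$. Indeed, let $u-\gamma$ have a local maximum at $x\in\mathcal R$. If $u(x)>0$, then $x\notin\mathcal T$ and $u=w$ near $x$, so $H(x,D\gamma(x))\le0$. If $u(x)=0$, then $\gamma(y)-\gamma(x)\ge u(y)\ge0$ near $x$. In that case $D\gamma(x)=0$, and $H(x,0)\le-m$.

*Step 4: transience.* Assume (H4). Let $(\phi,\alpha)$ be an optimal arc from $x\in\mathcal R$, of duration $\tau$. It does not meet $\mathcal T$ before time $\tau$, since $\ell>0$. Let $t_0$ be the largest maximizer on $[0,\tau]$ of the continuous function
$$F(t)=u(\phi(t))+\int_0^t\ell(\phi,\alpha)\,ds.$$

Suppose that $t_0<\tau$. Applying (H4) to the part of the arc after $t_0$ gives a time $t_1\in(t_0,\tau]$ and an arc $(\psi,\beta)$ of duration $\sigma$ from $\phi(t_0)$ to $\phi(t_1)$. This arc ends in $\mathcal R$, so it lies in $\mathcal R$. For $0<r<\sigma$, Lemma 3.3 applies to its restriction to $[r,\sigma]$, with $U$ the intersection of $\mathcal R$ and the open set from (H4). Letting $r\downarrow0$, we obtain
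$$u(\phi(t_0))-u(\phi(t_1))\le\int_0^\sigma\ell(\psi,\beta)\,ds\le\int_{t_0}^{t_1}\ell(\phi,\alpha)\,ds.$$
This says that $F(t_1)\ge F(t_0)$, contrary to the choice of $t_0$. Therefore $t_0=\tau$, and
$$w(x)\le u(x)=F(0)\le F(\tau)=v(x).$$
This proves Theorem 2.2. ∎

## 5. Reflected Brachystochrone Problem

The motivating example of [8] is Sussmann's Reflected Brachystochrone Problem. Here $N=2$, $A$ is the closed unit disc, $\ell\equiv1$, and $f((x,y),a)=\sqrt{|y|}\,a$. Transience is verified in [8] by reflecting trajectories in the $x$-axis and invoking the optimality of cycloids. We keep the reflection and replace the cycloids by a translation.

**Corollary 5.1.** *For these data and any nonempty closed $\mathcal T\subset\mathbb R^2$, the value function is the only function in $C(\mathbb R^2)$ that is bounded below, vanishes on $\mathcal T$, and is a viscosity solution of $\sqrt{|y|}\,|Dw|-1=0$ on $\mathbb R^2\setminus\mathcal T$.*

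*Proof.* Conditions (H1) and (H2) are clear. Vertical motion between heights $y_1$ and $y_2$ is possible in time $\big|\int_{y_1}^{y_2}|y|^{-1/2}dy\big|$. To join $(x_1,y_1)$ to $(x_2,y_2)$, put $d=|x_1-x_2|$ and choose a height $h$ with $|h-y_2|=d\le|h|$. Move vertically to height $h$, horizontally for a time at most $\sqrt d$, and vertically to height $y_2$. This proves that $\mathcal R=\mathbb R^2$ and that (H3) holds.

By Theorem 2.2(a) and (b), it remains to show that any such solution $w$ satisfies $w\le v$. By Step 3, $u=\max\{w,0\}$ is a subsolution on $\mathbb R^2$. It suffices to prove that
$$u(\phi(0))\le\tau+u(\phi(\tau))$$
for each arc $\phi=(\phi_1,\phi_2)$ of duration $\tau$. Splitting the arc at a point of the axis if necessary, we may assume that its endpoints lie in the same closed half-plane, say $\{y\ge0\}$.

For $\delta>0$, the curve $\psi=(\phi_1,|\phi_2|+\delta)$ satisfies $|\dot\psi|\le|\dot\phi|\le\sqrt{\psi_2}$ a.e., so it is an arc with control $\dot\psi/\sqrt{\psi_2}$. It lies in $\{y>\delta/2\}$, where $f$ is Lipschitz. Apply Lemma 3.3 to $\psi$ and let $\delta\downarrow0$. ∎

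## 6. Two extensions of the main result

### 6.1. Expansive envelopes

Theorem 6.2 of [8] drops Property 4 of Section 2. In exchange, it restricts attention to solutions with locally bounded subdifferentials that satisfy a generalized properness condition. Our proof of Corollary 2.3 does not use Property 4, so both restrictions can be removed.

### 6.2. Problems without transience

The following statement contains Theorem 6.1 of [8], since the proof of Corollary 2.3 obtains (H1)–(H3) without transience.

**Theorem 6.1.** *Assume* (H1)–(H3). *Let $w\in C(\mathcal R)$ solve* (2.2) *and satisfy* (SC). *If the superdifferentials of $w$ are uniformly bounded on each bounded subset of $\mathcal R\setminus\mathcal T$, then $w=v$.*

*Proof.* By Theorem 2.2(b), we need only show that $w\le v$. Repeat the proof of Lemma 3.3 for $u=\max\{w,0\}$ and an arc $(\psi,\beta)$ to $\mathcal T$, taking $U=\mathcal R$ and $L=0$. By Step 3, each vector $p$ that occurs is either $0$ or a superdifferential element of $w$ at a point of $K\setminus\mathcal T$. These vectors are therefore bounded independently of $k$ and $t$. By uniform continuity of $f$ on $K\times A$, the first inequality in (3.6) holds up to a uniform $o(1)$. Thus (3.5) still holds, and taking the infimum over arcs gives $w\le u\le v$. ∎

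Our arguments rely on the positive lower bound for $\ell$. We do not treat the separate variant for vanishing Lagrangians in [8, Sect. 6.3].
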